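# Sharp Clearances for Collision-Free Trajectory Optimization under Steering Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*— Trajectory optimizers are often started from a path that runs through obstacles, and rely on a growing penalty to remove the collisions. For a vehicle that can neither stop nor turn sharply, the solver may instead settle in a colliding local minimizer. We determine how much free space rules this out. We consider a planar constant-speed vehicle with minimum turning radius $R$, a fixed horizon, a free terminal state, and a smooth position cost plus quadratic steering effort. Obstacles are smooth and star-shaped, and their constraints are penalized in a reciprocal form. If the obstacles are more than $4R$ from each other and more than $6R$ from the start, then the constraint violation tends to zero uniformly over all local minimizers as the penalty weight grows. Neither constant can be lowered for this class of obstacles. With larger clearances, the same conclusion holds for obstacles that move at constant velocities slower than the vehicle, and for fleets of any size in an obstacle-free plane.**

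## I. Introduction

Optimization-based motion planners are attractive because they accept infeasible initial guesses [1], [2]. For example, Wu, Fisher and Smith [1] plan for a vehicle whose only input is steering, using a sequential quadratic programming method built on trajectory sensitivities (SQP-TS). They start from the zero-input path, penalize the squared violation of elliptical obstacle constraints, and raise the penalty weight. They observe no failures of SQP-TS. Their analysis, however, is local and treats inequality constraints that are linear in the inputs. Whether the penalty must remove the collisions is left open.

Infeasible local minimizers are a recognized weakness of such planners [3], and existing guarantees largely work around them. Successive convexification reaches a stationary point of the penalized problem, which is a KKT point of the original problem if it happens to be feasible [4]. Other recent methods need a collision-free initial curve [5], or search a grid for one [6]. The convex feasible set algorithm converges from any initial guess among disjoint convex obstacles, but in a formulation that constrains each waypoint separately [7]. Navigation functions exclude spurious minima in configuration space rather than in trajectory space [8]. To our knowledge, no earlier result excludes colliding local minimizers for a forward-moving vehicle with a hard steering limit. This case is difficult because the input needed to move the path off an obstacle may already be saturated.

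In this paper we view the path as a rod with a free end. The free end prevents tension, and a long stretch between obstacles buckles under compression. Such a stretch therefore transmits little force, and a scaling identity then bounds the penetration. The ingredients have classical roots. Extremals of this vehicle go back to Dubins [9], and the boundary of its fixed-time reachable set is attained with at most two switches [10]. Bounded-curvature paths between nearby fixed poses can be trapped [11]. We also use switching-time variations [12], the stability theory of rods [13], and singular potentials of strong-force type [14].

We make four contributions, all for the kinematic model and free terminal state of Section II and the penalty of Section III:

(i) Gaps above $4R$ and an initial clearance above $6R$ force the violation of every local minimizer to vanish as the weight grows (Theorem 5).

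(ii) Both constants are optimal for smooth star-shaped obstacles (Theorem 3).

(iii) With clearance above $40R$, the guarantee extends to constant-velocity obstacles slower than the vehicle. No clearance suffices for faster ones (Theorem 8).

(iv) Without obstacles, it extends to any number of vehicles whose initial distances exceed the safety distance by $20R$ (Theorem 9).

## II. Preliminaries

Choose units in which the speed and the minimum turning radius equal one. The state $x=(p,\theta)$ consists of position and heading, and obeys

$$\dot p=e:=(\cos\theta,\sin\theta),\qquad \dot\theta=u,\qquad |u|\le1 \tag{1}$$

on $[0,T]$. The initial state is given and the terminal state is free. The cost is

$$J(u)=\int_0^T\Big(\ell(t,p)+\frac w2u^2\Big)dt,\qquad w>0. \tag{2}$$

We assume that $\ell$ and its first two derivatives in $p$ are continuous, and let $K$ bound these derivatives on the reachable set. Reference tracking, $\ell=|p-p_{\rm ref}(t)|^2$, is the main example.

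### A. Obstacles

There are finitely many disjoint obstacles $O_j=\{\gamma_j\le1\}$, none containing $p(0)$. Each $\gamma_j$ is positively homogeneous of degree one about a center $o_j$, and is smooth and positive elsewhere. We call such obstacles *smooth and star-shaped*. For an ellipse, $\gamma_j^2$ is the quadratic form used in [1]. A trajectory is *collision-free* if it avoids the interiors of the obstacles.

### B. Trajectory Sensitivity

Let $n=(-\sin\theta,\cos\theta)$. The sensitivities of heading and position to an input variation $v$ are

$$\phi(t)=\int_0^tv,\qquad z(t)=\int_0^t\phi\,n. \tag{3}$$

The input $u+sv$ produces the position $p+sz-\frac{s^2}{2}\int_0^t\phi^2e+O(s^3)$.

### C. Notation

We write $a_+=\max(a,0)$, use $\times$ for the scalar cross product, and let $\operatorname{sat}$ denote projection onto $[-1,1]$. Positive constants $c,C$ may change between lines. They never depend on the input or on the penalty weight.

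## III. Method

### A. Constraint Reformulation

The constraint $1-\gamma_j^2\le0$ is equivalent to $\gamma_j^{-2}-1\le0$. We penalize the second form:

$$r=\sum_j(\gamma_j^{-2}-1)_+,\qquad W=r^2,\qquad \Phi_\rho(u)=J(u)+\rho\int_0^TW(p)\,dt. \tag{4}$$

This objective is finite exactly when the path misses the centers. The *violation* of an input is $D(u)=\max_t r(p(t))$. The purpose of the reformulation is the identity

$$-(y-o_j)\cdot\nabla W(y)-W(y)=3r^2+4r,\qquad y\in O_j\setminus\{o_j\}, \tag{5}$$

which follows from homogeneity.

Away from the centers, $W$ is locally $C^{1,1}$. Let $B=\nabla^2W$ off the obstacle boundaries, and define $B$ on the boundaries by its limit from inside. There $B$ is a positive multiple of $\nabla\gamma_j\nabla\gamma_j^\intercal$. Since $\nabla\gamma_j\cdot e=0$ at almost every time spent on a boundary, $\frac d{dt}\nabla W(p)=Be$ almost everywhere.

### B. Stable Inputs

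Define the force and the moment along a trajectory by

$$F(t)=\int_t^T(\nabla\ell+\rho\nabla W),\qquad M(t)=\int_t^TF\cdot n. \tag{6}$$

By (3), the gradient of $\Phi_\rho$ is $wu+M$. We call an input with finite objective *stable* if

$$u=-\operatorname{sat}(M/w) \tag{7}$$

and if, for every $v\in L^2$ that vanishes almost everywhere on $\{|u|=1\}$,

$$Q(v):=\int_0^T\Big(wv^2-(F\cdot e)\phi^2+z^\intercal(\nabla^2\ell+\rho B)z\Big)dt\ge0. \tag{8}$$

Condition (8) tests only the unsaturated inputs. It is the weak second-order condition targeted by algorithms such as [15].

**Lemma 1.** *Every local minimizer of $\Phi_\rho$ with finite objective is stable. Locality may be understood in any $L^q$ norm, $1\le q\le\infty$.*

*Proof.* It suffices to treat $q=\infty$. The first-order variational inequality gives (7), so $u$ is Lipschitz. Let $v$ be bounded and supported in $\{|u|\le1-\varepsilon\}$. Then $u+sv$ is admissible for small $|s|$, and the first variation vanishes. At each point of the path,

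$$W(y+h)\le W(y)+\nabla W(y)\cdot h+\tfrac12h^\intercal B(y)h+o(|h|^2).$$

The expansion following (3) and Fatou's lemma give $Q(v)\ge0$. Such $v$ are dense among the variations allowed in (8). □

Condition (7) alone cannot exclude collisions. If $\ell=0$, a straight path that points at the center of a disc and ends just inside it satisfies (7) for every $\rho$.

### C. Algorithm

Algorithm 1 adds a safety margin so that a finite weight suffices. Line 3 can use any solver that also enforces (8). Stable inputs exist, since $\Phi_\rho$ is weakly lower semicontinuous and so has a global minimizer.

**Algorithm 1** Penalty method with reciprocal constraints

1: Dilate each obstacle about its center by a factor $1+\delta$; choose any input with finite penalty; set $\rho\leftarrow1$
2: **repeat**
3: &nbsp;&nbsp; Compute a stable input of (4) for the dilated obstacles
4: &nbsp;&nbsp; Set $\rho\leftarrow2\rho$
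5: **until** the trajectory avoids the original obstacles

## IV. Examples of Failure

We first show how the steering limit traps a solver when clearances are small.

### A. Locked Paths

Let $x^*$ be a trajectory on $[a,b]$ with $|u^*|=1$. Suppose that at finitely many times $t_j$, $j\ge1$, it touches obstacle boundaries with inner unit normals $\nu_j$. Given weights $\lambda_j>0$, put

$$F^*(t)=\sum_{t_j>t}\lambda_j\nu_j,\qquad M^*(t)=\int_t^bF^*\cdot n^*=\sum_{t_j>t}\lambda_j\big(p^*(t_j)-p^*(t)\big)\times\nu_j .$$

Fix an anchor time $t_0$. A *competitor* is a solution of (1) on $[a,b]$ with $\theta(t_0)=\theta^*(t_0)$. We consider two cases. In the *clamped* case, $t_0=a$ and competitors also satisfy $p(a)=p^*(a)$. In the *balanced* case, $\sum_j\lambda_j\nu_j=0$ and $M^*(a)=0$. In either case, we call $x^*$ *locked* if the following hold.

- **(L1)** $M^*u^*=-|M^*|$, the zero set $Z$ of $M^*$ is finite and omits $t_0$, and $|M^*|\ge c\operatorname{dist}(\cdot,Z)$.
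- **(L2)** Let $\phi$ be a step function with jumps in $Z$ and $\phi(t_0)=0$. Let $\dot z=\phi n^*$, with $z(a)=0$ in the clamped case. If $\nu_j\cdot z(t_j)=0$ for all $j$, then $z=0$.

**Lemma 2.** *In a sufficiently small uniform neighborhood of a locked trajectory, no other competitor is collision-free.*

*Proof.* Suppose collision-free competitors $x_k\ne x^*$ converge uniformly to $x^*$. Then $v_k=u_k-u^*$ tends weakly to zero, and hence in $L^1$ because $|v_k|=-u^*v_k$. Set

$$\varepsilon_k=\|v_k\|_1+|p_k(t_0)-p^*(t_0)|,\qquad \phi_k=\frac{\theta_k-\theta^*}{\varepsilon_k},\qquad z_k=\frac{p_k-p^*}{\varepsilon_k}.$$

The $\phi_k$ have uniformly bounded variation. Along a subsequence, $\phi_k\to\phi$ pointwise and boundedly, and $z_k\to z$ uniformly, with $\dot z=\phi n^*$.

Avoidance gives $\nu_j\cdot z_k(t_j)\le C\varepsilon_k\|z_k\|_\infty^2$. Integration by parts and (L1) give

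$$\varepsilon_k\sum_j\lambda_j\nu_j\cdot z_k(t_j)=\int|M^*||v_k|+O(\varepsilon_k^2\|\phi_k\|_2^2),$$

where the boundary terms vanish in both cases. Therefore

$$\int|M^*||v_k|\le C\varepsilon_k^2\big(\|\phi_k\|_2^2+\|z_k\|_\infty^2\big). \tag{9}$$

It follows that $\phi$ is locally constant off $Z$ and that $\sum_j\lambda_j\nu_j\cdot z(t_j)=0$. Each term of this sum is nonpositive, so each vanishes. By (L2), $z=0$, and so $\phi=0$ almost everywhere.

Thus $\|v_k\|_1/\varepsilon_k\to1$, and the right side of (9) is $o(\varepsilon_k^2)$. But (L1) and $|v_k|\le2$ bound the left side below by $c\|v_k\|_1^2$, as in [16]. This is a contradiction. □

### B. One Obstacle Near the Start

Take $\beta>0$ small and $\alpha=\pi/2-\beta$. Let the heading decrease from $\alpha-\beta$ to $-\alpha$, increase to $\alpha$, and decrease to $-\pi/2$, always at unit rate. The horizon ends there. Choose coordinates in which the start has abscissa zero and both switching points have ordinate zero.

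The last arc is $q+(\cos\psi,\sin\psi)$, where $\psi$ decreases from $\pi-\beta$ to $0$ and $q$ has ordinate $-\sin\beta$. Place contacts at $\psi_1=3\beta$, $\psi_2=2\beta$ and $\psi_3=0$, with

$$\nu_j=(\cos\psi_j,\sin\psi_j),\quad \lambda_j=\frac{\sin\beta}{2\sin\psi_j}\quad(j=1,2),\qquad \lambda_3\nu_3=(A,-\sin\beta).$$

Here $A=1-\lambda_1\cos\psi_1-\lambda_2\cos\psi_2$, which tends to $7/12$ as $\beta\to0$. The three forces sum to $(1,0)$. On the last arc,

$$M^*=A\sin\psi-\sin\beta\,(1-\cos\psi)+\sum_{j=1}^2\lambda_j\sin\big((\psi-\psi_j)_+\big).$$

This is positive on $(0,3\beta]$ and has a simple zero at $0$. For $\psi\ge3\beta$ it equals $\sin\psi-\sin\beta$. Hence, before the first contact, $M^*$ is the ordinate of the vehicle. This proves (L1) in the clamped case, with $Z$ consisting of the two switches and $T$.

For (L2), note that on the last arc $z=\zeta-\phi e^*$ with $\zeta$ constant. The first two contacts force $\zeta=0$. The third then forces $\phi=0$ on that arc, because $\nu_3\cdot e^*(T)>0$. The middle arc has $\int n^*\ne0$, so $\phi$ vanishes there too.

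As $\beta\to0$, the abscissas of the contacts tend to $6$ and the normals tend to $(1,0)$. Seen from a distant center on the positive horizontal axis, the contacts are unobstructed and lie on distinct rays. We can therefore choose a smooth radial function whose obstacle touches the path only at these points, with these normals. Given $\varepsilon>0$ and $\beta$ small, the obstacle can be kept at abscissas above $6-\varepsilon$.

### C. Two Obstacles with a Narrow Gap

Let the vehicle turn left about $(-1,0)$ from heading $-\pi/2-\beta$ to $\pi/2$, and then right about $(1,0)$ back to heading $-\pi/2-\beta$. Place contacts $t_1<\dots<t_4$ at the four points with heading $-\pi/2\pm\beta$. Use unit weights and normals that point radially out of the turning circles.

The forces and moments balance. On the right circle, with polar angle $\psi\in[-\beta,\pi]$,

$$M^*=\sin(\psi+\beta)+\sin\big((\psi-\beta)_+\big).$$

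The left circle is symmetric, with the opposite sign. So (L1) holds on $[t_1,t_4]$, with $Z$ consisting of the endpoints and the switch. Take $t_0$ inside the first arc. In (L2), $z$ is constant on that arc, and its two contacts force $z=0$ there. On the second arc $z=\phi\,((0,1)-e^*)$, and either contact forces $\phi=0$.

Continue the last arc briefly beyond $t_4$. Extend the first arc backward to the top of its circle, and precede it by a right quarter turn and an arbitrarily long descent along the vertical axis.

As before, there are two smooth star-shaped obstacles, more than $4-\varepsilon$ apart, that touch this path only at the contacts. Choose them convex with boundary curvature greater than one at the first and last contacts. Any solution of (1) tangent at such a point then has no other contact within a fixed time of it.

### D. From Locked Paths to Local Minimizers

**Theorem 3.** *For every $\varepsilon\in(0,1)$, each of the following occurs in a problem with smooth star-shaped obstacles and a quadratic tracking cost:*

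*(a) there is one obstacle, farther than $6-\varepsilon$ from the start;*

*(b) there are two obstacles, more than $4-\varepsilon$ apart and as far from the start as desired.*

*In both problems a collision-free trajectory exists, yet for every $\rho>0$ the objective $\Phi_\rho$ has a local minimizer with $D\ge c>0$.*

*Proof.* Let $x^*$ be the trajectory of Section IV-B or IV-C. Let $\mathcal N$ be the compact set of solutions of (1) within uniform distance $\varepsilon_0$ of $x^*$. In case (b), leave the initial state free for now.

For small $\varepsilon_0$, Lemma 2 describes all collision-free $x\in\mathcal N$. In case (a), $x=x^*$. In case (b), choose $\sigma=O(\varepsilon_0)$ with $\theta(t_0+\sigma)=\theta^*(t_0)$. Then $x(\cdot+\sigma)=x^*$ on $[t_1,t_4]$.

Dilate the obstacles about their centers by $1+\delta$, and let $V_\delta$ be the resulting penalty integral. The contact points are now interior, so every member of $\mathcal N$ collides. By compactness, the violation has a positive lower bound on $\mathcal N$.

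We claim that, for suitable arbitrarily small $\delta$, some minimizer $\bar x$ of $V_\delta$ over $\mathcal N$ is arbitrarily close to $x^*$. Since $V_\delta(x^*)\to0$, minimizers $x_\delta$ converge along a subsequence to a collision-free trajectory. This proves the claim in case (a).

In case (b), let $\sigma$ be the shift associated with the limit, and fix a small $\tau>0$. Keep $x_\delta(\cdot+\sigma)$ on $[t_1-\tau,t_4+\tau]$, and continue it in both time directions with the input $u^*$. As $\delta\to0$, these trajectories converge to one that lies within $C\tau$ of $x^*$ and agrees with it on $[t_1,t_4]$. By the choice of boundary curvature, this limit has no contact outside $[t_1,t_4]$. For small $\delta$ the continuations therefore add no penalty, so the modified trajectory is also a minimizer. This proves the claim.

Take $\ell=|p-p^*(t)|^2$. By compactness, $\int\ell\ge b_0>0$ for trajectories at distance exactly $\varepsilon_0$ from $x^*$. Choose $w<b_0/T$, choose $\delta$ and $\bar x$ with $\int\ell<b_0/2$, and fix the initial state to be $\bar x(0)$.

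Let $u_\rho$ minimize $J+\rho V_\delta$ over the members of $\mathcal N$ with this initial state. Since $\bar x$ minimizes $V_\delta$, we have $J(u_\rho)\le J(\bar u)<b_0$. So $u_\rho$ lies in the interior of $\mathcal N$ and is a local minimizer. For small $\delta$ the stated clearances persist, and circling at the start is collision-free. □

The proof applies to any penalty that is a continuous function of $\gamma_j>0$, positive for $\gamma_j<1$ and zero otherwise. Only the choices of $\delta$ and $\bar x$ depend on it.

## V. Convergence Analysis

We now show that these examples mark the exact thresholds.

**Assumption 1.** The obstacles are more than $4$ apart, and each is more than $6$ from $p(0)$.

For a stable input, define

$$H=F\cdot e+Mu+\tfrac w2u^2 .$$

By (7), $(M+wu)\dot u=0$ almost everywhere, and

$$H\le F\cdot e,\qquad \big|H-F\cdot e+|M|\big|\le\tfrac w2,\qquad \dot H=-(\nabla\ell+\rho\nabla W)\cdot e. \tag{10}$$

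We also need the total stiffness of the penalty and its force at the endpoint,

$$S=1+\rho\int_0^T\|B\|\,dt,\qquad P=\rho\,|\nabla W(p(T))|.$$

Call $[a,b]$ *free* if the path touches no obstacle during $(a,b)$. On a free interval, $F$ and $H$ vary by at most $KT$. The following buckling estimate is the main step.

**Lemma 4.** *Let $u$ be stable and $[a,b]$ free, and fix $\varepsilon>0$ and $\kappa\in(0,1)$.*

*(a) If $|p(b)-p(a)|\ge6+\varepsilon$ or $b-a\ge6\arccos(-\kappa)+\varepsilon$, then*

$$H(b)+\kappa|F(b)|\le CS^{1/3}.$$

*This also holds when $W$ depends on time.*

*(b) If $W$ does not depend on time and $|p(b)-p(a)|\ge4+\varepsilon$, then*

$$|F(b)|\le C\Big(|H(b)|+P+S^{1/3}(1+|H(b)|)^{2/3}\Big).$$

*The constants depend only on $T,w,K,\varepsilon,\kappa$.*

*Proof.* Suppose that one of the bounds fails along a sequence of problems and stable inputs, with constants tending to infinity. We suppress the sequence index and pass to subsequences freely. Translate time and rotate the plane so that $a=0$ and $F(b)=(\Lambda,0)$ with $\Lambda\ge0$. We may assume that $b$ converges.

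In case (a), $H(b)\le\Lambda$ gives $\Lambda\to\infty$, $S=o(\Lambda^3)$, and $H/\Lambda\to\eta\in[-\kappa,1]$. In case (b), $\Lambda\to\infty$ and $H/\Lambda\to\eta=0$.

*Step 1: the limiting path.* By (10), $M/\Lambda$ is bounded on the interval, and $\dot M/\Lambda=\sin\theta+o(1)$. The headings are equi-Lipschitz. Thus $\theta\to\vartheta$ uniformly and $M/\Lambda\to m$ in $C^1$, where

$$\cos\vartheta=\eta+|m|,\qquad \dot m=\sin\vartheta,\qquad \dot\vartheta=-\operatorname{sign}m\ \text{ on }\{m\ne0\}. \tag{11}$$

If $\eta=1$, the limiting path is straight, with $\vartheta=0$.

Otherwise write $\eta=\cos\alpha$ with $0<\alpha<\pi$. Then $|\vartheta|\le\alpha$ modulo $2\pi$, and $|\dot m|=\sin\alpha$ at each zero of $m$. The path consists of alternating unit arcs, each of duration at most $2\alpha$. On an arc between consecutive zeros, $\int e=(2\sin\alpha,0)$. Near each interior zero, the unsaturated set $\{|M|<w\}$ is an interval of length

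$$\frac{2w}{\Lambda\sin\alpha}(1+o(1)). \tag{12}$$

The centers of consecutive arcs are at distance $2$, so $k$ arcs span a distance of at most $2k$. Hence there are at least three interior zeros in case (a), and at least two in case (b).

*Step 2: displacement along the force.* Let $v$ be supported in the unsaturated part of the free interval. On this interval,

$$\frac d{dt}(F\cdot z+M\phi)=-\nabla\ell\cdot z+Mv.$$

Since $|M|\le w$ on the support of $v$, we obtain

$$|F\cdot z|\le C\|v\|_1\quad\text{at every time in }[a,b]\text{ where }\phi=0. \tag{13}$$

*Step 3: proof of (a).* We choose three successive unsaturated sets $E_1,E_2,E_3$. Let $v$ be constant on each of them and zero elsewhere, with integrals $\xi_1$, $\xi_2-\xi_1$ and $-\xi_2$, where $|\xi|=1$. Then $\phi$ equals $\xi_1$ and $\xi_2$ on the two intervening intervals and vanishes after $E_3$. Put

$$Q_0=\int\big(wv^2-(F\cdot e)\phi^2\big).$$

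If $\eta<1$, use the intervals (12) at three consecutive zeros. Uniformly in $\xi$,

$$\frac{Q_0}{\Lambda}\to\frac{\sin\alpha}2\big(\xi_1^2+(\xi_2-\xi_1)^2+\xi_2^2\big)-2\sin\alpha\,|\xi|^2=-\sin\alpha\,(\xi_1^2+\xi_1\xi_2+\xi_2^2).$$

If $\eta=1$, fix three disjoint closed subintervals $I_j$ of positive length, and let $E_j=I_j\cap\{|u|<1\}$. We claim that $\Lambda|E_j|\to\infty$. Otherwise $|E_j|=O(1/\Lambda)$ along a subsequence. Since $\dot M=o(\Lambda)$, (7) shows that the variation of $u$ on $I_j$ tends to zero. But $I_j$ contains saturated points, so $u\to1$ or $u\to-1$ there, contradicting $\vartheta=0$. The claim gives $\int wv^2=o(\Lambda)$, while $F\cdot e/\Lambda\to1$.

In both cases $Q_0\le-c\Lambda$ for all unit $\xi$. Choose $\xi$ so that $z(b)$ is parallel to $F(b)$, which is one linear condition. By (13), $|z(b)|\le C/\Lambda$. Now $z$ vanishes before $a$ and is constant after $b$, and $B=0$ on $(a,b)$. Therefore

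$$Q(v)\le-c\Lambda+C+CS/\Lambda^2<0$$

eventually, contradicting (8).

*Step 4: proof of (b).* Here $\alpha=\pi/2$, and only two switches are guaranteed. We rotate the arc between them and slide the rest of the path along itself.

Let $E_1$ be the interval (12) at the first of two consecutive zeros. Let $s$ be the zero of $M$ in the second interval, and let $E_2$ be the part of that interval before $s$. Its length is $(w/\Lambda)(1+o(1))$. Before $s$, let $v$ be constant on $E_1$ and $E_2$, with integrals $1$ and $-1$, and zero elsewhere. The contribution to $Q$ up to time $s$ is

$$\Lambda\big(\tfrac12+1-2+o(1)\big). \tag{14}$$

We have $z(s)\to(0,2)$ and $e(s)\to(0,\pm1)$. So there is a bounded $\sigma$ for which $\zeta=z(s)-\sigma e(s)$ is parallel to $F(s)$. Since $M(s)=u(s)=0$, we have $F(s)\cdot e(s)=H(s)$. With (13), this gives

$$|\zeta|\le C(1+|H(b)|)/\Lambda .$$

On $[s,T]$ take $v=\sigma\dot u$. This is bounded and vanishes almost everywhere on $\{|u|=1\}$. Then $\phi=\sigma u$ and $z=\sigma e+\zeta$ on $[s,T]$. By (7), $w\dot u^2=\dot u\,F\cdot n$ almost everywhere, so

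$$w\dot u^2-(F\cdot e)u^2+\rho\,e^\intercal Be=\frac d{dt}\big(uF\cdot n+\rho\nabla W\cdot e\big)+u\nabla\ell\cdot n .$$

The expression in parentheses vanishes at $s$ and is at most $P$ at $T$. Also, $\int_s^TBe=\nabla W(p(T))$. Thus $[s,T]$ contributes at most

$$C(1+P+S|\zeta|^2)=o(\Lambda)$$

to $Q$, because the bound in (b) was assumed to fail. Together with (14), this contradicts (8). □

The next theorem is our main result. It makes no assumption on how the stable input was found.

**Theorem 5.** *For problem (1)–(4) with static, smooth star-shaped obstacles satisfying Assumption 1, there are $C$ and $\rho_0$ such that, for all $\rho\ge\rho_0$, every stable input satisfies*

$$D(u)\le C\rho^{-1/6}.$$

*In particular, this holds for every local minimizer with finite objective.*

*Proof.* Take $\rho\ge1$, and assume that the path meets an obstacle. Put $\mu=\int_0^T(r+r^2)\,dt$. Along the path, some $\gamma_j$ passes from $1$ to $(1+D)^{-1/2}$ at a bounded rate. Hence

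$$\mu\ge c\int_{(1+D)^{-1/2}}^1(\gamma^{-4}-\gamma^{-2})\,d\gamma\ge c\min(D^2,D^{3/2}). \tag{15}$$

Homogeneity gives $\|B\|\le C(1+r)^3$ and $|\nabla W|\le C(r+r^{5/2})$. With (15),

$$S\le C\rho(1+D)(1+\mu)\le C\rho(1+\mu)^{5/3}. \tag{16}$$

The free terminal state gives $H(T)=0$. So (10) implies, uniformly in $t$,

$$H(t)+\rho W(p(t))=\rho W(p(T))+O(1). \tag{17}$$

Let $b_1$ be the first contact time. Let $b_{j+1}$ be the first time after $b_j$ at which the path touches a different obstacle from the one touched at $b_j$. This defines $b_1<\dots<b_k$ with $k\le T/4$. Set $b_{k+1}=T$.

By Assumption 1, Lemma 4(a) applies to $[0,b_1]$, say with $\kappa=1/2$. Combined with (17), it gives

$$\rho W(p(T))+|F(b_1)|\le CS^{1/3}.$$

Consequently $|H(b_j)|\le CS^{1/3}$ for all $j\le k$, and

$$P\le C\big(\rho^{1/2}S^{1/6}+S^{5/12}\big).$$

For $2\le j\le k$, the time $b_j$ ends a free interval that joins two distinct obstacles. Lemma 4(b) gives $|F(b_j)|\le C(S^{5/9}+P)$. Using (16) and $F(T)=0$, we conclude that

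$$|F(b_j)|\le C\rho^{2/3}(1+\mu),\qquad 1\le j\le k+1. \tag{18}$$

During $[b_j,b_{j+1})$ the path meets only one obstacle. Let $o$ be its center. By (10) and (17), $F\cdot e\ge H\ge-\rho W-C$. Hence (5) yields

$$\frac d{dt}\big(F\cdot(p-o)\big)=-(\nabla\ell+\rho\nabla W)\cdot(p-o)+F\cdot e\ \ge\ \rho(3r^2+4r)-C. \tag{19}$$

Integrating over these intervals and using (18) gives $\rho\mu\le C\rho^{2/3}(1+\mu)$. For large $\rho$ we obtain $\mu\le C\rho^{-1/3}$, and (15) completes the proof. □

Next, we apply the theorem to Algorithm 1 and to sampled inputs.

**Corollary 6.** *Under the conditions of Theorem 5, the following hold.*

*(a) For small $\delta>0$, Algorithm 1 stops with a collision-free trajectory. The number of rounds is bounded independently of the initial guess and of the stable inputs chosen.*

*(b) Fix $\rho\ge\rho_0$ and $E<\infty$. Restrict the inputs to be piecewise constant on a uniform mesh, with (1) and (4) integrated exactly. If the mesh is fine enough, every local minimizer with $\Phi_\rho\le E$ has violation at most twice the bound of Theorem 5.*

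*Proof.* For (a), the dilated obstacles still satisfy Assumption 1. A violation below $(1+\delta)^2-1$ means that the original obstacles are avoided.

For (b), consider such local minimizers $u_k$ on meshes tending to zero. Their penalties are bounded, so by (15) their paths stay away from the centers. The moments $M_k$ are therefore equi-Lipschitz. On each cell, $u_k$ satisfies (7) with $M_k$ replaced by its cell average. A subsequence thus converges uniformly to an input $u$ satisfying (7).

Let $v$ be bounded and supported in $\{|u|\le1-\varepsilon\}$. Its cell averages are eventually two-sided admissible variations of $u_k$, so they satisfy (8). The quadratic form $B$ is upper semicontinuous, and hence (8) passes to the limit. Thus $u$ is stable. Since $D(u_k)\to D(u)$, no such sequence can violate the claimed bound. □

**Remark 7.** For the penalty $W=(1-\gamma_j^2)_+^2$ used in [1], the right side of (5) becomes $(1-\gamma_j^2)(5\gamma_j^2-1)$. Here $S\le C\rho$ and $|\nabla W|\le C\sqrt W$. The same proof gives penetration $O(\rho^{-1/6})$ for stable inputs whose paths keep every $\gamma_j\ge\gamma_0$, for any fixed $\gamma_0>1/\sqrt5$. The reciprocal form removes this restriction.

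We now let the obstacles move. The definitions of $W$, $D$ and stability are unchanged, except that they use the obstacle positions at time $t$.

**Theorem 8.** *Let smooth star-shaped obstacles translate with constant velocities of norm less than one. Suppose that they remain more than $40$ apart and are initially more than $40$ from the vehicle. Then, for large $\rho$, every stable input satisfies $D\le C\rho^{-1/3}$. For any obstacle speed greater than one, no clearance guarantees that the violation of all local minimizers tends to zero, even when a collision-free trajectory exists.*

*Proof.* Define $b_j$ as before, and choose $\kappa<1$ above all obstacle speeds. Closing speeds are below $2$, so each $b_j$, $j\le k$, ends a free interval longer than $20>6\pi$. Lemma 4(a) applies to it.

On $[b_j,b_{j+1}]$, let $o(t)$ be the center of the obstacle touched at $b_j$, and set

$$G=H+\rho W-F\cdot\dot o.$$

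Then $\dot G=-\nabla\ell\cdot(e-\dot o)$ is bounded. On the last interval $G(T)\ge0$. If $G\ge-CS^{1/3}$ on the $j$-th interval, Lemma 4(a) gives

$$-CS^{1/3}-|\dot o||F(b_j)|\le H(b_j)\le CS^{1/3}-\kappa|F(b_j)|.$$

So $|F(b_j)|+|H(b_j)|\le CS^{1/3}$, which gives the same lower bound for $G$ on the preceding interval. By backward induction, these bounds hold for all $j$. As in (19),

$$\frac d{dt}\big(F\cdot(p-o)\big)\ge\rho(3r^2+4r)+G-C.$$

Hence $\rho\mu\le CS^{1/3}$. Estimates (15) and (16) remain valid and give the first claim.

For the second claim, take a unit disc with center $o(t)=(qt,0)$, where $q>1$. Let $y=p-o$ and $\sigma=(q^2-1)^{-1/2}$. Then $\dot y_1\le1-q$ and $\dot y_2\le\sigma|\dot y_1|$, with equality in the latter at heading $\arccos(1/q)$. Start with this heading at $(L,\frac12-\sigma L)$, and take $T>L/(q-1)$.

Every trajectory crosses $y_1=0$ exactly once, at a height of at most $\frac12$. The zero input attains $\frac12$. Minimize $\Phi_\rho$ over the weakly closed set of inputs with nonnegative crossing height. Height zero has infinite penalty, so the minimizer has positive height and is a local minimizer. It has $D\ge3$. For large $L$, the clearance is arbitrarily large and circling at the start is collision-free. □

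Finally, consider $N$ vehicles of the form (1) in an obstacle-free plane. They have costs $J_i$ of the form (2), with common $T,w,K$, and must keep a safety distance $d$. Set

$$r_{ij}=\Big(\frac{d^2}{|p_i-p_j|^2}-1\Big)_+,\qquad W=\sum_{i<j}r_{ij}^2,\qquad \Phi_\rho=\sum_iJ_i+\rho\int_0^TW\,dt.$$

Call a joint input *stable* if its objective is finite and each $u_i$ is stable with the other inputs held fixed. This includes every local minimizer with finite objective. It also includes every such plan that no single vehicle can improve by a small change.

**Theorem 9.** *Suppose that the initial distances between the vehicles are at least $d+20$. Put $L=1+\max_i|p_i(0)|$. There is $C$, depending only on $T,w,K,d$, such that for $\rho\ge CN^2L^{3/2}$ every stable joint input satisfies*

$$\max_{t,\ i<j}r_{ij}\le C\big(N^2L^{3/2}/\rho\big)^{1/3}.$$

*Proof.* No contact occurs before time $10$, so assume $T>10$. Let $\mu=\int\sum_{i<j}(r_{ij}+r_{ij}^2)$, and let $D$ be the maximum above. Then (15) holds, and each vehicle has stiffness $S_i\le C\rho N(1+\mu)^{5/3}$.

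Summing (10) gives

$$\frac d{dt}\Big(\sum_iH_i+\rho W\Big)=-\sum_i\nabla\ell_i\cdot e_i,$$

so $\sum_iH_i+\rho W\ge-CN$ at all times. Since $6\arccos(-1/20)<10$, Lemma 4(a) applies to each vehicle on $[0,10]$ with $\kappa=1/20$. Summing its bounds yields

$$\sum_i|F_i(10)|\le CN^{4/3}\rho^{1/3}(1+\mu).$$

Applying (5) to each pair, we get

$$\frac d{dt}\sum_iF_i\cdot p_i\ge\rho\sum_{i<j}(3r_{ij}^2+4r_{ij})-CNL.$$

Integration over $[10,T]$ gives $\mu\le C(N^2L^{3/2}/\rho)^{2/3}(1+\mu)$. For the stated $\rho$, the term in $\mu$ on the right can be absorbed, and (15) finishes the proof. □

## VI. Conclusion

For a constant-speed vehicle with limited steering and a free terminal state, we have identified the clearances that make a penalty method reliable among smooth star-shaped obstacles. With gaps above four turning radii and an initial clearance above six, the reciprocal penalty drives the violation of every local minimizer to zero. Below either constant, colliding local minimizers can persist for every weight.

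The constants $C$ come from a compactness argument and are not explicit. We do not claim that the rates, or the clearances in Theorems 8 and 9, are optimal. The examples use nonconvex obstacles, so ellipses may allow smaller thresholds. Our results describe the points at which a second-order solver can stop, and do not show that SQP-TS alone avoids saddle points. Fleets among several obstacles, steering-rate costs, and the tire dynamics of [1] remain open.
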